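\documentclass[11pt]{amsart}

\usepackage{amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\haus}{\mathcal{H}^1}
\newcommand{\clo}{\overline{\Omega}}

\title[Ahlfors regularity of minimizing continua]{Ahlfors regularity for maxitive set functions: a short proof and a boundary counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of Zucco asserts that, in any bounded planar domain, a continuum of prescribed length minimizing a strictly monotone, \emph{locally maxitive} set function is \emph{Ahlfors regular} with constants $1$ and $2\pi$. We give a short proof from first principles, without assuming lower semicontinuity. It yields these constants for interior balls in every domain, and up to the boundary in convex and $C^2$ domains. In Lipschitz domains it yields Ahlfors regularity with a larger constant.

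We also show that some condition on the boundary is necessary: for arbitrary domains the statement is false, whatever the constants.
\end{abstract}

\maketitle

\section{Introduction}

A set function $F$ is called \emph{maxitive} when $F(A_1\cup A_2)$ is the larger of $F(A_1)$ and $F(A_2)$ for disjoint $A_1$ and $A_2$. On open sets, examples are the inradius, the reciprocal of the first Dirichlet eigenvalue, and the largest area of a connected component.

Let $\Omega\subset\mathbb R^2$ be open, bounded and connected, and let $\mathcal A(\Omega)$ be the family of its open subsets. A \emph{continuum} is a non-empty compact connected set, and \emph{length} means the Hausdorff measure $\haus$. Given $L>0$ and $F\colon\mathcal A(\Omega)\to[0,+\infty]$, Zucco \cite{zuc} studied the problem
\begin{equation}\label{prob}
\min\{F(\Omega\setminus\Sigma):\ \Sigma\subset\clo\text{ a continuum},\ \haus(\Sigma)=L\}.
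\end{equation}
A set $\Sigma$ is \emph{Ahlfors regular} if $\haus(\Sigma\cap B_r(x))/r$ stays between two positive constants for all $x\in\Sigma$ and all $r$ below some $r_0>0$; here $B_r(x)$ is the open ball. The main result of \cite{zuc}, Theorem~1.3 there, assumes that $F$ is lower semicontinuous, strictly monotone on enlargements, and locally maxitive (see Section~\ref{sec.func}). It asserts that every minimizer is Ahlfors regular, with
\begin{equation}\label{ahl}
r\le\haus(\Sigma\cap B_r(x))\le2\pi r\qquad\text{for all $x\in\Sigma$ and $0<r<r_0$.}
\end{equation}

We do not prove this assertion for arbitrary $\Omega$, because in that generality it is false (Theorem~\ref{teo:counter}). The argument in \cite{zuc} uses a competitor containing the circle $\partial B_r(x)$, and this is allowed only if the circle lies in $\clo$. We prove \eqref{ahl}, with the same $r_0$, for every ball to which that argument applies. We reach the remaining balls under the following condition.

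\begin{definition}[Detours]\label{def.det}
Let $Q\ge1$. The domain $\Omega$ \emph{admits $Q$-detours} if there is $\rho>0$ with this property: whenever an arc $I$ of a circle of radius less than $\rho$ has its endpoints in $\clo$, they are joined in $\clo$ by a path of length at most $Q\,\haus(I)$.
\end{definition}

\begin{theorem}[Regularity]\label{teo:reg}
Suppose that $F$ is
\begin{itemize}
\item[(i)] strictly monotone on enlargements;
\item[(ii)] locally maxitive.
\end{itemize}
For each minimizer $\Sigma$ of \eqref{prob} there is $r_0>0$ such that, for all $x\in\Sigma$ and $0<r<r_0$, one has $\haus(\Sigma\cap B_r(x))\ge r$ and
\begin{itemize}
\item[(a)] $\haus(\Sigma\cap B_r(x))\le2\pi r$, if $x\in\Omega$ and $\partial B_r(x)\subset\clo$;
\item[(b)] $\haus(\Sigma\cap B_r(x))\le2\pi Qr$, if $\Omega$ admits $Q$-detours.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec.prob}. Its basic move, trading the part of $\Sigma$ in a ball for the bounding circle, is not new. It is the move of \cite{zuc}, where it is credited to Miranda, Paolini and Stepanov \cite{mipast}. It is also used for compliance problems in \cite{clls,bullem}, and Bulanyi and Lemenant \cite[Theorem~3.3]{bullem} reach the boundary of a Lipschitz domain in that setting. Reconnecting a competitor by short paths of the ambient space is likewise a known device; see for instance \cite{fasvio}.

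The proof in \cite{zuc} is already brief, and the simplification consists in removing what it rests on. The construction of an enlargement inside each of the possibly infinitely many components of $\Omega\setminus\Sigma$ \cite[Lemma~2.5]{zuc} is replaced by finitely many segments issuing from one point. Connectedness of the competitor is read off from the definition, so the boundary bumping property of the components of $\Sigma\setminus\overline{B_r(x)}$ is not needed. The lower bound takes one line, and lower semicontinuity is dropped from the hypotheses. Both upper bounds come from the single inequality \eqref{key}.

\begin{corollary}[Regularity up to the boundary]\label{cor.bd}
Let $F$ be as in Theorem~\ref{teo:reg}. If $\Omega$ is convex or of class $C^2$, every minimizer of \eqref{prob} satisfies \eqref{ahl}. If $\Omega$ is Lipschitz with constant $M$, the same holds with $2\pi\sqrt{1+M^2}$ in place of $2\pi$.
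\end{corollary}

\begin{theorem}[Failure in general domains]\label{teo:counter}
There are a bounded connected open set $\Omega$, a number $L>0$, and a maxitive set function $F$ satisfying all the hypotheses of \cite[Theorem~1.3]{zuc}, such that \eqref{prob} has minimizers and none of them is Ahlfors regular.
\end{theorem}

These two results are proved in Section~\ref{sec.app}. A reader interested only in the cases covered by the original argument needs just Lemma~\ref{lem.len}, the two definitions of Section~\ref{sec.func}, and Section~\ref{sec.prob}.

\section{Continua and their length}\label{sec.sets}

We use the fact that a $Q$-Lipschitz map multiplies $\haus$ by at most $Q$. In particular, by projecting on a line, the length of a continuum is at least its diameter.

\begin{lemma}[Adjusting the length]\label{lem.len}
A continuum $K\subset\clo$ that meets $\Omega$ and has length at most $L$ is contained in a continuum in $\clo$ of length exactly $L$.
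\end{lemma}

\begin{proof}
Take $p\in K\cap\Omega$. Since $\haus(K)<\infty$, only countably many rays from $p$ meet $K$ in positive length. Along $n$ other rays attach at $p$ segments of length $(L-\haus(K))/n$, with $n$ so large that they lie in $\Omega$.
\end{proof}

The second lemma is needed only for circles that leave $\clo$.

\begin{lemma}[Closing a circle]\label{lem.circ}
Let $\Omega$ admit $Q$-detours, and let $S$ be a circle of radius $r<\rho$ that meets $\clo$. Then there is a continuum $C$ with $S\cap\clo\subset C\subset\clo$ and $\haus(C)\le2\pi Qr$.
\end{lemma}

\begin{proof}
Let $\gamma\colon S\to\clo$ be the identity on $S\cap\clo$. On each open arc forming a component of $S\setminus\clo$, let $\gamma$ run at constant speed along a path given by Definition~\ref{def.det}. Then $\gamma$ is $Q$-Lipschitz with respect to arc length, as one sees by splitting an arc of $S$ at its first and last points in $\clo$, if it has any. Take $C=\gamma(S)$.
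\end{proof}

\section{Set functions}\label{sec.func}

We call $F$ \emph{monotone} if $A_1\subset A_2$ implies $F(A_1)\le F(A_2)$. The next two notions come from \cite[Definitions~3.3 and~3.9]{zuc}.

\begin{definition}[Strict monotonicity]\label{def.sm}
A monotone $F$ is \emph{strictly monotone on enlargements} if every continuum $K\subset\clo$ with $0<\haus(K)<L$ is contained in a continuum $K'\subset\clo$ with
\begin{equation}\label{eq.sm}
\haus(K')\le L\qquad\text{and}\qquad F(\Omega\setminus K')<F(\Omega\setminus K).
\end{equation}
\end{definition}

\begin{definition}[Local maxitivity]
We call $F$ \emph{locally maxitive} if each non-empty $A\in\mathcal A(\Omega)$ has a radius $r_A>0$ such that
\begin{equation}\label{eq.lm}
F\big((A\setminus\overline B)\cup(B\cap\Omega)\big)=F(A\setminus\overline B)
\end{equation}
for all balls $B$ with center in $\Omega$ and radius less than $r_A$.
\end{definition}

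\begin{remark}
In \cite{zuc} the set $K'$ must also shrink every component of $\Omega\setminus K$. We do not require this, which only weakens the hypothesis. The bound on $\haus(K')$ is implicit in \cite[Definition~3.3]{zuc}, and is used in the proof there in the form $\haus(K')=L$. It cannot be omitted. Otherwise the function equal to $0$ on $\emptyset$ and to $1$ elsewhere would qualify, with $K'=\clo$, and every continuum of length $L$ would be a minimizer.
\end{remark}

\section{The minimization problem}\label{sec.prob}

\begin{proof}[Proof of Theorem~\ref{teo:reg}]
The set $A:=\Omega\setminus\Sigma$ is non-empty, since $\Sigma$ has finite length. Let $r_0:=\min\{r_A,\operatorname{diam}(\Sigma)/2\}$ and $0<r<r_0$. No closed ball of radius $r$ contains the connected set $\Sigma$. Hence, for $x\in\Sigma$, the $1$-Lipschitz function $|\cdot-x|$ maps $\Sigma\cap B_r(x)$ onto $[0,r)$, which gives the lower bound.

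Now let $B$ be a ball of radius $r$, centered in $\Omega$, that meets $\Sigma$. We claim that
\begin{equation}\label{key}
\haus(\Sigma\cap B)\le\haus(C)
\end{equation}
for every continuum $C$ with $\partial B\cap\clo\subset C\subset\clo$.

The compact set $K:=(\Sigma\setminus B)\cup C$ is connected. Indeed, if it splits into disjoint closed sets $K_1\supset C$ and $K_2$, then $K_1\cup\overline B$ and $K_2$ are disjoint closed sets covering $\Sigma$. The first meets $\Sigma$ and the second is contained in $\Sigma$, so $K_2=\emptyset$. Also $\haus(K)>0$, because $\Sigma\setminus B$ has points both on $\partial B$ and outside $\overline B$.

Since $\Omega\setminus K\subset(A\setminus\overline B)\cup(B\cap\Omega)$, monotonicity and \eqref{eq.lm} give
\[
F(\Omega\setminus K)\le F(A\setminus\overline B)\le F(A).
\]
If $\haus(K)<L$, then \eqref{eq.sm} provides a continuum $K'$ of length at most $L$ with $F(\Omega\setminus K')<F(A)\le F(\Omega)$. In particular $K'$ meets $\Omega$, and extending it by Lemma~\ref{lem.len} contradicts the minimality of $\Sigma$. Therefore
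\[
L\le\haus(K)\le L-\haus(\Sigma\cap B)+\haus(C),
\]
which is \eqref{key}.

For (a), take $B=B_r(x)$ and $C=\partial B$. For (b), decrease $r_0$ so that $r_0\le\rho$. Given $0<\varepsilon<r$, center $B$ at a point of $\Omega$ within distance $\varepsilon$ of $x$, and take $C$ from Lemma~\ref{lem.circ}. Then $\haus(\Sigma\cap B_{r-\varepsilon}(x))\le2\pi Qr$, and we let $\varepsilon\to0$.
\end{proof}

\section{Some applications and a counterexample}\label{sec.app}

\subsection{Convex, Lipschitz, and smooth domains}

\begin{proof}[Proof of Corollary~\ref{cor.bd}]
By Theorem~\ref{teo:reg} it suffices to find detours. Let $a,b\in\clo$ be the endpoints of an arc $I$ of radius $r$, and put $d:=|a-b|\le2r$. Then
\begin{equation}\label{arc}
\haus(I)\ge2r\arcsin\frac d{2r}\ge d+\frac{d^3}{24r^2}.
\end{equation}
If the segment $[a,b]$ lies in $\clo$, it is a detour with $Q=1$. This settles the convex case.

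Suppose that $\Omega$ is Lipschitz and that $[a,b]$ leaves $\clo$. For $r$ below a threshold depending only on $\Omega$, the segment lies in one of finitely many charts where $\clo$ is given by $y\ge\varphi(t)$, with $\varphi$ an $M$-Lipschitz function. Consider its image under $(t,y)\mapsto(t,\max\{y,\varphi(t)\})$. In this path each component of $[a,b]\setminus\clo$, of length $\delta$ say, is replaced by a piece of the graph with the same endpoints and of length $\ell\le\sqrt{1+M^2}\,\delta$. So $Q=\sqrt{1+M^2}$ works.

If moreover $\partial\Omega$ is $C^2$, with curvature bounded by $\kappa$, project that piece of graph on the tangent at its midpoint. This gives
\[
\delta\ge\int_{-\ell/2}^{\ell/2}\Big(1-\frac{\kappa^2s^2}2\Big)\,ds=\ell-\frac{\kappa^2\ell^3}{24},
\]
so $\ell\le\delta+c\delta^3$ with $c=c(\Omega)$. The path then has length at most $d+cd^3$. By \eqref{arc}, $Q=1$ works as soon as $24cr^2\le1$.
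\end{proof}

\subsection{A domain with no regular minimizer}

As in \cite{zuc}, open sets $A_n$ \emph{converge} to $A$ when $\clo\setminus A_n\to\clo\setminus A$ in the Hausdorff distance, and lower semicontinuity refers to this convergence. We use three classical facts, all in \cite[Section~4.4]{ambtil}:
\begin{itemize}
\item a sequence of continua in $\clo$ has a Hausdorff convergent subsequence (Blaschke);
\item the limit is a continuum, of length at most the lower limit of the lengths (Go\l\k{a}b);
\item any two points of a continuum of finite length are joined by an arc in it.
\end{itemize}

The domain consists of two rooms joined by two corridors. One corridor is too long to be used, and the other oscillates. Let $g(t):=t^{3/2}\cos(\pi/t)$, with $g(0):=0$, and set
\begin{gather*}
R_-:=(-10,0)\times(-5,5),\qquad R_+:=(1,11)\times(-5,5),\\
W:=\{(t,y):\ 0<t<2,\ |y-g(t)|<\tfrac12t^{3/2}\}.
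\end{gather*}
Let $U$ be the open $10^{-3}$-neighborhood of the polygonal line with successive vertices $(-5,0)$, $(-5,200)$, $(6,200)$, $(6,0)$. Writing $|\cdot|$ for area, we have $|W|<3$ and $|U|<1$. The set
\[
\Omega:=R_-\cup R_+\cup W\cup U
\]
is open, bounded and connected. We take $L:=110$, $F(\emptyset):=0$, and
\[
F(A):=\max\{|V|:\ V\text{ a connected component of }A\}.
\]
The maximum is attained because $|A|<\infty$.

\begin{proof}[Proof of Theorem~\ref{teo:counter}]
1. \emph{The hypotheses hold.} Clearly $F$ is monotone and maxitive.
\begin{itemize}
\item[(i)] \emph{Lower semicontinuity.} If $A_n$ converges to $A$, each compact connected subset of $A$ lies in a component of $A_n$ for large $n$. Such subsets exhaust every component of $A$, so $F(A)\le\liminf F(A_n)$.

\item[(ii)] \emph{Strict monotonicity.} Let $K\subset\clo$ be a continuum with $0<\haus(K)<L$. We first show that each component $V$ of $\Omega\setminus K$ contains an open disc whose boundary meets $K$.

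If $K$ meets $\Omega$, then $V$ has a boundary point $p\in K\cap\Omega$, since $\Omega$ is connected. The disc with center $q\in V$ close to $p$ and radius $\operatorname{dist}(q,K)$ will do. If $K\subset\partial\Omega$, then $V=\Omega$. In this case note that $K$ is infinite, while each of $R_\pm$, $W$, $U$ has an inner tangent disc at all but finitely many boundary points.

In the disc chosen for $V$ draw a smaller circle $S_V$, internally tangent at a point of $K$. Make the total length of these circles less than $L-\haus(K)$. Then $K':=K\cup\bigcup_VS_V$ is connected. It is closed because the circles touch $K$ and their diameters are summable. Every component $V'$ of $\Omega\setminus K'$ lies in some $V$ and on one side of $S_V$, so $|V'|<|V|$. Taking $V'$ of largest area gives \eqref{eq.sm}.

This argument works for every $L>0$ and shrinks every component, and by Lemma~\ref{lem.len} we may arrange $\haus(K')=L$. So the condition also holds in the stronger form used in \cite{zuc}.

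\item[(iii)] \emph{Local maxitivity.} Choose $r_A$ so that $A$ contains a disc of radius $3r_A$. If $B$ has radius less than $r_A$, then $A\setminus\overline B$ contains a disc of radius $r_A$. Thus $F(A\setminus\overline B)\ge F(B\cap\Omega)$, and maxitivity gives \eqref{eq.lm}.
\end{itemize}

2. \emph{Minimizers exist and enter both rooms.} The graph of $g$ over $[0,1]$ has length at most
\[
\int_0^1\big(1+\tfrac32t^{1/2}+\pi t^{-1/2}\big)\,dt=2+2\pi<9.
\]
Let $\Sigma_0$ be the union of this graph with the boundaries and the horizontal midlines of $R_-$ and $R_+$. It is a continuum in $\clo$ of length less than $109$. The components of $\Omega\setminus\Sigma_0$ are four rectangles of area $50$ and some subsets of $W\cup U$. By Lemma~\ref{lem.len}, the infimum $m$ in \eqref{prob} is therefore at most $50$.

A subsequence of a minimizing sequence converges to a continuum $K$ with $\haus(K)\le L$, and $F(\Omega\setminus K)\le m$ by lower semicontinuity. Since $m<F(\Omega)$, the set $K$ meets $\Omega$, and Lemma~\ref{lem.len} extends it to a minimizer. Every minimizer meets both $R_-$ and $R_+$, because $|R_\pm|=100>m$.

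\smallskip
3. \emph{A continuum $\Sigma\subset\clo$ of length $L$ that meets both rooms is not Ahlfors regular.} Its diameter is at most $110$, so it lies in $\{y<115\}$. Hence its part in the strip $\{0<t<1\}$ lies in $\overline W$.

Take an arc in $\Sigma$ from $R_-$ to $R_+$. For each $n\ge2$ it has a subarc $\Gamma_n$ that joins the lines $t=1/(n+1)$ and $t=1/n$ and otherwise lies strictly between them. On $\overline W\cap\{t=1/n\}$ we have $(-1)^ny\ge\frac12n^{-3/2}$. So the endpoints of $\Gamma_n$ have ordinates of opposite signs, and $\haus(\Gamma_n)\ge\frac12n^{-3/2}$.

On $\Gamma_n$ we also have $|y|\le\frac32t$, whence $\Gamma_n\subset B_{2/n}(0)$. Thus $0\in\Sigma$, and for every $N\ge2$
\[
\haus\big(\Sigma\cap B_{2/N}(0)\big)\ge\frac12\sum_{n\ge N}n^{-3/2}\ge N^{-1/2}.
\]
The ratio of this length to the radius $2/N$ is unbounded.
\end{proof}

\begin{remark}[Spectral optimization]
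The same $\Omega$ and $L$ work for the first eigenvalue $\lambda_1$ of the Dirichlet Laplacian. A $10\times5$ rectangle has $\lambda_1=\pi^2/20$. By the Faber--Krahn inequality $\lambda_1(A)\ge\pi j_{0,1}^2/|A|$, where $j_{0,1}>2.4$, open subsets of $W\cup U$ have $\lambda_1>4$. Hence
\[
\lambda_1(\Omega\setminus\Sigma_0)=\pi^2/20>\pi^2/50=\lambda_1(R_\pm).
\]
Every maximizer of $\lambda_1(\Omega\setminus\Sigma)$ among continua in $\clo$ of length $L$ therefore meets both rooms, and by Step~3 it is not Ahlfors regular. So \cite[Corollary~1.5]{zuc} also needs a hypothesis on $\Omega$.
\end{remark}

\begin{thebibliography}{9}

\bibitem{ambtil}
L.~Ambrosio and P.~Tilli, \emph{Topics on Analysis in Metric Spaces}, Oxford University Press, 2004.

\bibitem{bullem}
B.~Bulanyi and A.~Lemenant, \emph{Regularity for the planar optimal $p$-compliance problem}, ESAIM Control Optim. Calc. Var. \textbf{27} (2021); arXiv:1911.09240.

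\bibitem{clls}
A.~Chambolle, J.~Lamboley, A.~Lemenant, and E.~Stepanov, \emph{Regularity for the optimal compliance problem with length penalization}, SIAM J. Math. Anal. \textbf{49} (2017); arXiv:1512.08925.

\bibitem{fasvio}
K.~F\"assler and I.~Y.~Violo, \emph{On various Carleson-type geometric lemmas and uniform rectifiability in metric spaces: Part 1}, arXiv:2310.10519.

\bibitem{mipast}
M.~Miranda Jr., E.~Paolini, and E.~Stepanov, \emph{On one-dimensional continua uniformly approximating planar sets}, Calc. Var. Partial Differential Equations \textbf{27} (2006), 287--309.

\bibitem{zuc}
D.~Zucco, \emph{Ahlfors regularity of continua that minimize maxitive set functions}, arXiv:2403.09251 (2024).

\end{thebibliography}

\end{document}
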